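# A Counterexample to a Variational Inequality in Interval Spaces, and Minimax Inequalities along Level Sets

Claude

*Autonomous unpublished manuscript*

In this paper we show that the variational inequality $\varphi(x^*,y)\le h(x^*)-h(y)$ of (S.-S. Chang, X. Wu, and D.-C. Wang, *J. Math. Anal. Appl.* **186** (1994), 402–413, Corollary 3.2) may have no solution under the hypotheses stated there. This happens even on a compact polyhedron, with $\varphi$ and $h$ continuous and piecewise linear. We prove that a solution does exist if, in addition, $h$ is quasi-concave, or is continuous and quasi-convex. The proof uses a new minimax theorem for an interval space with compact intervals and a compact second space. In it, connectedness of intersections is required only for points on a common level set of a continuous quasi-concave or quasi-convex function. An application to coincidence points is given in Section 4.

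## 1. INTRODUCTION AND PRELIMINARIES

Beginning with Wu [14], many authors have replaced convexity by connectedness in minimax theorems (see [1, 4, 7–12]). The usual hypothesis is that finite intersections of superlevel sets are connected. In Terkelsen's theorem [12] each set may have its own level, whereas König [9] and Chang, Wu, and Wang [1] use one common level. For real-valued functions and compact $Y$, the main theorem of [1] gives the following.

THEOREM A [1, Theorem 2.1]. *Let $X$ be an interval space and $Y$ a compact space. Let $f:X\times Y\to R$ be upper semi-continuous in $y$, and quasi-convex and lower semi-continuous in $x$. If $\bigcap_{x\in A}\{y:f(x,y)>r\}$ is connected for every nonempty finite $A\subset X$ and every $r\in R$, then $\sup_y\inf_x f=\inf_x\sup_y f$.*

Now let $X$ be a compact interval space, and consider these conditions on $\varphi:X\times X\to R$ and $h:X\to R$:

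(V1) $\varphi(x,x)\le0$ for all $x$, the functions $h$ and $\varphi(x,\cdot)$ are upper semi-continuous, and the functions $\varphi(\cdot,y)$ are lower semi-continuous;

(V2) $\bigcap_{x\in A}\{y:\varphi(x,y)+h(y)>r\}$ is connected for every nonempty finite $A\subset X$ and every $r\in R$;

(V3) $\varphi(x,y)-h(x)$ is quasi-convex in $x$.

Corollary 3.2 of [1] asserts that (V1)–(V3) give a point $x^*\in X$ with

$$\varphi(x^*,y)\le h(x^*)-h(y)\qquad\text{for all }y\in X. \tag{1.1}$$

The argument there amounts to applying Theorem A to $\varphi(x,y)-h(x)+h(y)$. This requires the sets

$$\bigcap_{x\in A}\{y:\varphi(x,y)+h(y)>r+h(x)\}$$

to be connected, which (V2) supplies only when $h$ is constant on $A$. Our aim is to find out what survives of the assertion.

1. The assertion is false, even for continuous piecewise linear data on a compact polyhedron with path-connected intervals (Theorems 2.1 and 3.1).
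2. It becomes true if $h$ is also quasi-concave, or continuous and quasi-convex (Theorem 3.2).
3. When the intervals are compact, Theorem A needs connectedness only for sets $A$ on which a given continuous quasi-concave or quasi-convex function is constant (Theorem 2.2).
4. If that function is merely continuous, the corresponding minimax inequality still holds for any three points of $X$ (Theorem 2.3), but it can fail for four.

The closest earlier work known to us that restricts the sets $A$ is that of Ricceri [10], where one variable runs over a real interval and single level sets suffice. We do not settle whether (V1)–(V3) imply (1.1) for an arbitrary continuous $h$ when $X$ is a convex set with its ordinary segments.

All spaces are Hausdorff, the spaces $X$ and $Y$ are nonempty, and the empty set counts as connected. A *continuum* is a nonempty compact connected space. We write $R$ for the real line and $\mathscr F(X)$ for the family of nonempty finite subsets of $X$.

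DEFINITION 1.1 [11]. An *interval space* is a topological space $X$ together with connected sets $[x,x']=[x',x]\supset\{x,x'\}$, one for each pair $x,x'\in X$, called *intervals*. A set is *W-convex* if it contains $[x,x']$ whenever it contains $x$ and $x'$. Such a set is connected.

DEFINITION 1.2 [11]. A function $g:X\to R$ is *quasi-convex* if $g(z)\le\max\{g(x),g(x')\}$ whenever $z\in[x,x']$. It is *quasi-concave* if $-g$ is quasi-convex.

PROPOSITION 1.1 [2, Section 6.1].

(a) *If a continuous surjection between compact spaces has connected fibres, then the preimage of every connected set is connected.*

(b) *The intersection of a downward directed family of continua is a continuum.*

(c) *Every component of a proper closed subset $D$ of a continuum meets the boundary of $D$.*

The next proposition is a form of the mountain climbing theorem [5, 13]. We include a proof of the version we need. The parity argument in it is standard (see [3]).

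PROPOSITION 1.2. *For $1\le i\le n$, let $K_i$ be a continuum, let $g_i:K_i\to[m,m']$ be continuous, and let $g_i(a_i)=m$ and $g_i(b_i)=m'$. Then $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$ lie in the same component of*

$$Z=\{z\in K_1\times\dots\times K_n:\ g_1(z_1)=\dots=g_n(z_n)\}.$$

*Proof.* The case $m=m'$ is trivial, so let $[m,m']=[0,1]$.

For an integer $q\ge1$, call a finite sequence in $\{0,\dots,q\}$ a *walk* if it starts at $0$, ends at $q$, and has consecutive terms differing by at most one. We claim that any $n$ walks can be traversed together from start to end, with all current values equal, if each index may change by $-1$, $0$ or $1$ at each step.

First take two walks without consecutive repetitions. Form the graph whose vertices are the pairs of indices with equal values, two pairs being adjacent when both indices differ by one. A vertex has degree $uu'+dd'$, where $u,u'$ count the neighbouring indices with higher value in the two walks, and $d,d'$ count those with lower value. At a value strictly between $0$ and $q$ we have $u+d=u'+d'=2$, so the degree is even. At the values $0$ and $q$, it is odd only for the initial pair and the final pair. These two pairs therefore lie in one component.

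A stretch of repeated values can be crossed in one walk while the other waits. Finally, the common values in a joint traversal again form a walk, so the claim follows by induction on $n$.

Suppose now that $a$ and $b$ lie in different components of the compact set $Z$. Then $Z$ is covered by disjoint open subsets $O_a\ni a$ and $O_b\ni b$ of $P=\prod K_i$. For some $q$ they also cover

$$Z_q=\{z\in P:\ |g_i(z_i)-g_j(z_j)|\le1/q\ \text{ for all }i,j\}.$$

By compactness there are finite open covers $\mathscr U_i$ of $K_i$ such that every box $\prod U_i$, $U_i\in\mathscr U_i$, lies in $O_a$, in $O_b$, or in $P\setminus Z_q$. We may also assume that $g_i$ varies by less than $1/q$ on each member of $\mathscr U_i$.

Join $a_i$ to $b_i$ by a finite sequence whose consecutive points share a member of $\mathscr U_i$. The values of $\lfloor qg_i\rfloor$ along it form a walk. The claim gives a sequence in $Z_q$ from $a$ to $b$ whose consecutive points share a box. This sequence cannot leave $O_a$, a contradiction. ∎

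## 2. MINIMAX INEQUALITIES

We first show that Theorem A fails if quasi-convexity is assumed for $f$ and connectedness for $f+h(x)$.

THEOREM 2.1. *There exist a finite graph $\Gamma$, an interval structure on $\Gamma$ whose intervals are compact subpolyhedra, a compact polyhedron $Y$, and continuous piecewise linear functions $f:\Gamma\times Y\to[0,1]$ and $h:\Gamma\to[-1,5]$ with the following properties:*

(a) *$f(\cdot,p)$ is quasi-convex for every $p\in Y$;*

(b) *for all $A\in\mathscr F(\Gamma)$ and $t\in R$, the set $\bigcap_{x\in A}\{p\in Y:f(x,p)+h(x)>t\}$ is connected;*

(c) *$\max_p f(x,p)=1$ for every $x\in\Gamma$, but there are $v_1,\dots,v_4\in\Gamma$ with $\min_i f(v_i,p)=0$ for every $p\in Y$.*

*In particular,*

$$\sup_{p\in Y}\inf_{x\in\Gamma}f(x,p)=0<1=\inf_{x\in\Gamma}\sup_{p\in Y}f(x,p).$$

*Proof.* Put

$$Y=\{p\in[0,1]^4:\min_ip_i=0\},\qquad M=\max\{p_1,p_2\},\qquad N=\max\{p_3,p_4\}.$$

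Let $\Gamma$ be the complete graph on $v_1,\dots,v_4$. Call the edges $12,24,34$ *upper* and the edges $13,14,23$ *lower*. Put $\ell_{ij}=5$ for upper edges and $\ell_{ij}=1$ for lower edges. Parametrize the half of the edge $ij$ next to $v_i$ linearly by $x_{ij}(s)$, $0\le s\le\ell_{ij}$, so that $x_{ij}(0)=v_i$ and $x_{ij}(\ell_{ij})=x_{ji}(\ell_{ij})$. Define

$$f(x_{ij}(s),p)=\max\{p_i,\ \min\{p_j,\ g_{ij}(s,p)\}\},$$

with $h$ and $g_{ij}$ as in the following table. The last column is used in the proof of (b).

| half-edge $(i,j)$ | $h(x_{ij}(s))$ | $g_{ij}(s,p)$ | meaning of $g_{ij}>u$ when $u=t-h$ |
|---|---|---|---|
| on a lower edge | $-s$ | $s$ | $t<0$ |
| $(1,2)$ | $s$ | $s-2N$ | $u+N<t/2$ |
| $(3,4)$ | $s$ | $s-2M$ | $u+M<t/2$ |
| $(2,1),(2,4),(4,2),(4,3)$ | $s$ | $s-4$ | $u<t/2-2$ |

In all cases $g_{ij}$ increases with $s$, $g_{ij}(0,p)\le0$, and $g_{ij}(\ell_{ij},p)\ge1$. Hence $f(x_{ij}(s),p)$ is nondecreasing in $s$ and runs from $p_i$ to $\max\{p_i,p_j\}$. So $f$ and $h$ are well defined, continuous and piecewise linear.

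*Proof of* (a). For each $x\in\Gamma$ fix a half-edge containing it. Let $v(x)$ be the vertex of this half-edge and $J(x)$ its subarc from $v(x)$ to $x$. Let $[x,x']$ be the union of $J(x)$, $J(x')$ and, if $v(x)\ne v(x')$, the edge joining these vertices. On $J(x)$ we have $f(\cdot,p)\le f(x,p)$, and likewise on $J(x')$. On the joining edge,

$$f(\cdot,p)\le\max\{f(v(x),p),f(v(x'),p)\}\le\max\{f(x,p),f(x',p)\}.$$

*Proof of* (c). We have $f(v_i,p)=p_i$, and $f(x_{ij}(s),p)=1$ whenever $p_i=1$.

*Proof of* (b). Denote the intersection by $D$. A point $x=x_{ij}(s)\in A$, with $u=t-h(x)$, imposes the condition

$$p_i>u\quad\text{or}\quad(p_j>u\ \text{ and }\ g_{ij}(s,p)>u). \tag{2.1}$$

If $u\ge1$, then $D$ is empty. If $u<0$, the condition always holds and can be discarded. So we may assume that $0\le u<1$ in every remaining condition.

Let $e^i\in Y$ have its $i$th coordinate $0$ and the others $1$. Let $e^{ij}\in Y$ have its $i$th and $j$th coordinates $0$ and the others $1$.

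*Case 1: $t<0$.* Since $u\ge0$, only lower edges occur. Each condition reads $\max\{p_i,p_j\}>u$ for a lower edge $ij$. These conditions persist when coordinates are increased. Thus every $p\in D$ with $p_i=0$ is joined to $e^i$ by a segment in $D$. The points $e^{12},e^{24},e^{34}$ belong to $D$ and link all four points $e^i$. So $D$ is connected.

*Case 2: $t>4$.* Since $u<1$, only upper edges occur. Moreover, $u+M$ and $u+N$ are less than $t/2$. So each condition has one of the forms

$$\max\{p_i,p_j\}>u\ \ (ij\text{ upper}),\qquad p_2>u,\qquad p_4>u.$$

Again every $p\in D$ with $p_i=0$ is joined to $e^i$ in $D$. We have $e^{13}\in D$. If $e^2\in D$ then $e^{23}\in D$, and if $e^4\in D$ then $e^{14}\in D$. So $D$ is connected.

*Case 3: $0\le t\le4$.* Put $\tau=t/2$. On a half-edge at $v_2$ or $v_4$, condition (2.1) reduces to $p_2>u$ or $p_4>u$, respectively. On the half-edge $(1,2)$ it reads

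$$p_1>u\quad\text{or}\quad(M>u\ \text{ and }\ N<\tau-u). \tag{2.2}$$

On a lower half-edge at $v_1$ it reads $p_1>u$. There $u\ge t\ge\tau$, so this is also (2.2). The half-edges at $v_3$ behave symmetrically.

All these conditions become stronger as $u$ increases, so only the largest $u$ at each vertex matters. Call it $u_i$, and put $u_i=-1$ if there is no condition at $v_i$. Then all $u_i<1$, and $D$ is defined in $Y$ by

$$\begin{aligned}
&\big[\,p_1>u_1\ \text{ or }\ (M>u_1\text{ and }N<\tau-u_1)\,\big],\qquad p_2>u_2,\\
&\big[\,p_3>u_3\ \text{ or }\ (N>u_3\text{ and }M<\tau-u_3)\,\big],\qquad p_4>u_4.
\end{aligned} \tag{2.3}$$

Write $D=D_1\cup\dots\cup D_4$, where $D_i=D\cap\{p_i=0\}$. For $(M,N)\in[0,1]^2$ put

$$P_1=(0,M,N,N),\quad P_2=(M,0,N,N),\quad P_3=(M,M,0,N),\quad P_4=(M,M,N,0),$$

and let $Q_i=\{(M,N):P_i(M,N)\in D\}$. Let $Q$ be the rectangle in $[0,1]^2$ given by $M>\max\{u_1,u_2\}$ and $N>\max\{u_3,u_4\}$. From (2.3),

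$$Q_1=\begin{cases}Q,&u_1<0,\\ Q\cap\{N<\tau-u_1\},&u_1\ge0,\end{cases}\qquad
Q_3=\begin{cases}Q,&u_3<0,\\ Q\cap\{M<\tau-u_3\},&u_3\ge0.\end{cases}$$

For $i=2,4$ we have $Q_i=Q$ if $u_i<0$, and $Q_i=\varnothing$ otherwise.

Increasing coordinates without changing $M$ and $N$ preserves (2.3). So every $p\in D_i$ is joined to $P_i(M,N)$ by a segment in $D_i$. Since $Q_i$ is convex, $D_i$ is connected, and it is nonempty exactly when $Q_i$ is.

Suppose that $D_i$ and $D_j$ are nonempty, where $i\in\{1,2\}$ and $j\in\{3,4\}$. Within $Q$, the set $Q_i$ restricts only $N$ and the set $Q_j$ restricts only $M$. So there is a point $(M,N)\in Q_i\cap Q_j$. Take the first two coordinates of $P_i(M,N)$ and the last two of $P_j(M,N)$. By (2.3) the resulting point lies in $D_i\cap D_j$. Hence $D$ is connected if both $D_1\cup D_2$ and $D_3\cup D_4$ are nonempty.

By symmetry, it remains to consider the case where $D_1$ and $D_2$ are nonempty and $D_3=D_4=\varnothing$. Then $u_2<0$. If $u_1\ge0$, a point of $Q_1$ gives $u_3<N<\tau-u_1$, so $u_1<\tau-u_3$. Keeping this $N$ and taking $M$ slightly larger than $u_1$, we get a point of $Q_3$, which is impossible. Hence $u_1<0$, and $(0,0,1,1)\in D_1\cap D_2$. So $D$ is connected in this case too. ∎

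The function $h$ above rises along one spanning path of $\Gamma$ and falls along the complementary one, so it is neither quasi-concave nor quasi-convex. The next theorem shows that every such example must lack both properties.

THEOREM 2.2. *Let $X$ be an interval space with compact intervals, $Y$ a compact space, and $h:X\to R$ continuous on each interval. Suppose that $f:X\times Y\to R$ and $h$ satisfy the following conditions:*

(i) *each $f(x,\cdot)$ is upper semi-continuous;*

(ii) *for every $A\in\mathscr F(X)$ on which $h$ is constant, and every $r\in R$, the set $\bigcap_{x\in A}\{y:f(x,y)>r\}$ is connected;*

(iii) *each $f(\cdot,y)$ is quasi-convex, and lower semi-continuous on each interval;*

(iv) *$h$ is quasi-concave or quasi-convex.*

*Then*

$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y).$$

*Proof.* Replacing $h$ by $-h$ if necessary, we assume that $h$ is quasi-concave. Denote the left side by $\alpha$ and the right side by $\beta$, so that $\alpha\le\beta$. Put

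$$T(x,r)=\{y:f(x,y)>r\},\qquad C(x,r)=\{y:f(x,y)\ge r\}.$$

The sets $C(x,r)$ are closed.

*Step 1. If $r<\beta$ and $h(x_1)=\dots=h(x_n)$, then $\bigcap_iT(x_i,r)\ne\varnothing$.*

We use induction on $n$, as in the level set method of Joó [6] and Stachó [11]. That method moves one point along an interval. Here $n$ points must move together, so that they stay on a common level of $h$.

The case $n=1$ follows from the definition of $\beta$. Suppose that the assertion holds for $n$ points but fails, for some $r_0<\beta$, for points $x_0,\dots,x_n$ with $h(x_i)=m$. Choose $r\in(r_0,\beta)$. Then the closed sets

$$V=\bigcap_{i=1}^nC(x_i,r),\qquad V'=C(x_0,r)$$

are disjoint.

Let $K_i=[x_i,x_0]$ for $1\le i\le n$. By quasi-concavity, $h\ge m$ on each $K_i$. Renumber so that $m'=\max_{K_1}h$ is the least of the numbers $\max_{K_i}h$. Let $L_i$ be the component of $x_i$ in $\{z\in K_i:h(z)\le m'\}$. Then $L_1=K_1$. Each $L_i$ contains a point $b_i$ with $h(b_i)=m'$. This is clear if $\max_{K_i}h=m'$, and otherwise it follows from Proposition 1.1(c). Put

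$$Z=\{z\in L_1\times\dots\times L_n:\ h(z_1)=\dots=h(z_n)\}.$$

By Proposition 1.2, both $a=(x_1,x_2,\dots,x_n)$ and $a'=(x_0,x_2,\dots,x_n)$ lie in the component of $(b_1,\dots,b_n)$ in $Z$.

For $z\in Z$, the set $D(z)=\bigcap_iT(z_i,r)$ is nonempty by induction and connected by (ii). Quasi-convexity gives $T(z_i,r)\subset C(x_i,r)\cup V'$, so $D(z)\subset V\cup V'$. Hence $D(z)$ meets exactly one of $V$ and $V'$. By lower semi-continuity, both sets

$$\{z\in Z:D(z)\cap V\ne\varnothing\},\qquad\{z\in Z:D(z)\cap V'\ne\varnothing\}$$

are open in $Z$. They partition $Z$, the first contains $a$, and the second contains $a'$. This contradiction proves Step 1.

*Step 2. $\alpha=\beta$.*

Suppose that $\alpha<r<r'<\beta$. The open sets $\{y:f(x,y)<r\}$ cover $Y$, so those with $x$ in some $A_0\in\mathscr F(X)$ already cover it. Let $K$ be the union of the intervals $[x,x']$ with $x,x'\in A_0$. This is a continuum on which $h$ is continuous and each $f(\cdot,y)$ is lower semi-continuous. For $c$ in the compact interval $h(K)$, put

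$$Y_c=\{y:\ f(x,y)\ge r\ \text{ for all }x\in K\text{ with }h(x)=c\}.$$

This set is the intersection of the closures of the sets $\bigcap_{x\in A}T(x,\rho)$, where $A\in\mathscr F(K\cap h^{-1}(c))$ and $\rho<r$. By Step 1, (ii) and Proposition 1.1(b), it is a continuum.

Let $Y_c^+$ consist of those $y\in Y_c$ for which $f(x,y)<r$ at some $x\in A_0$ with $h(x)>c$. Define $Y_c^-$ in the same way with $h(x)<c$. These sets are relatively open and cover $Y_c$. They are also disjoint. Indeed, for $y$ in both, the interval between the two points of $A_0$ would contain a point $z$ with $h(z)=c$ and $f(z,y)<r$. So $Y_c$ equals exactly one of $Y_c^+$ and $Y_c^-$, and we give $c$ the corresponding sign.

By Step 1 and compactness, there is $y_c\in Y$ with $f(x,y_c)\ge r'$ whenever $h(x)=c$. The image under $h$ of the compact set $\{x\in K:f(x,y_c)\le r\}$ therefore misses an open interval $J$ containing $c$. For every $c'\in J\cap h(K)$, it follows that $y_c\in Y_{c'}$ and that $c'$ has the sign of $c$.

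Thus the sign is constant on $h(K)$. But it is $+$ at $\min h(K)$ and $-$ at $\max h(K)$, a contradiction. ∎

*Remark.* A constant $h$ gives Theorem A for spaces with compact intervals. For $X\subset R$ an interval and $h(x)=x$, only the single sets $T(x,r)$ need be connected, which is a result of the kind proved in [10]. For a convex subset of a normed space, the choice $h(x)=\|x\|$ shows that it suffices to test points of equal norm.

Without (iv), the following part of the conclusion remains.

THEOREM 2.3. *Assume all the hypotheses of Theorem 2.2 except* (iv). *Then for any $x_0,x_1,x_2\in X$,*

$$\sup_{y\in Y}\min_{0\le i\le2}f(x_i,y)\ge\inf_{x\in X}\sup_{y\in Y}f(x,y).$$

*The corresponding statement for four points is false.*

*Proof.* Property (b) of Theorem 2.1 implies (ii), so that theorem gives the last assertion.

We keep the preceding notation. Any two sets $T(x,r)$ and $T(x',r)$ with $r<\beta$ meet. To see this, use the argument of Step 1 with $n=1$ and the connected set $Z=[x,x']$. No property of $h$ is needed.

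Suppose that the inequality fails. Then for some $r<\beta$ the three sets $C_k=C(x_k,r)$ have no common point. Extend the indices to all integers with period three, and put $I_k=[x_k,x_{k+1}]$. After a cyclic renumbering, $h$ attains its minimum over $I_0\cup I_1\cup I_2$ at a point $a\in I_0$. It attains its maximum at a point $b\in I_l$, where $0\le l\le2$.

Take disjoint copies $I_k\times\{k\}$ for $l-3\le k\le l$, and glue consecutive copies by identifying $(x_{k+1},k)$ with $(x_{k+1},k+1)$. Let $L$ be the union of the copies with $k\ge0$, and $L'$ the union of those with $k\le0$. Both are continua. By Proposition 1.2, the pairs

$$((a,0),(a,0))\qquad\text{and}\qquad((b,l),(b,l-3)) \tag{2.4}$$

lie in one component of $Z=\{((x,k),(x',k'))\in L\times L':h(x)=h(x')\}$.

For $z=((x,k),(x',k'))\in Z$, the set $D(z)=T(x,r)\cap T(x',r)$ is nonempty and connected. Given $y\in D(z)$, quasi-convexity provides $j\in\{k,k+1\}$ and $j'\in\{k',k'+1\}$ with $y\in C_j\cap C_{j'}$. Let $d(z,y)$ be the integer nearest to $(j-j')/3$.

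This integer does not depend on the choices. Replacing $j=k$ by $k+1$ changes it only if $k-j'\equiv1\pmod3$, and then $y$ would lie in all three sets $C_i$. The same holds for $j'$. At a glued point $(x_{k+1},k)=(x_{k+1},k+1)$, the index $k+1$ is admissible in both representations.

The function $d(z,\cdot)$ is constant on each of the relatively closed sets $D(z)\cap C_j\cap C_{j'}$, and these finitely many sets cover $D(z)$. So it has a single value $d(z)$.

Fix $y\in D(z)$, and let $\tilde z\in Z$ be close to $z$. Then $y\in D(\tilde z)$, and each coordinate of $\tilde z$ shares a copy with the corresponding coordinate of $z$. Hence $d(\tilde z)=d(z)$, and $d$ is locally constant. But it takes the values $0$ and $1$ at the two pairs (2.4), a contradiction. ∎

Condition (iv) is needed in Theorem 2.2 even for a convex set with its ordinary segments and a quadratic function $h$.

EXAMPLE 2.4. Let $X=\{x\in[0,1]^4:\sum x_i=1\}$, and let $Y$ be the union of the six edges of this tetrahedron. Put $f(x,y)=0$ if $x$ lies in the smallest face containing $y$, and $f(x,y)=1$ otherwise. Put

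$$h(x)=x_1x_2+x_2x_4+x_3x_4-x_1x_3-x_1x_4-x_2x_3.$$

Condition (iii) is clear. The set $\{y:f(x,y)=1\}$ is:

- $Y$ without $x$ and the three open edges at $x$, if $x$ is a vertex;
- $Y$ without the open edge containing $x$, if $x$ lies on an open edge;
- all of $Y$, otherwise.

So (i) holds. The function $h$ is zero at the vertices, positive on the open upper edges, and negative on the open lower edges. Deleting vertices together with their edges leaves a complete graph or the empty set. Deleting only upper edges, or only lower edges, leaves a spanning path intact. So (ii) holds. Nevertheless $\sup_y\inf_xf=0$ and $\inf_x\sup_yf=1$.

## 3. APPLICATIONS TO VARIATIONAL INEQUALITIES

We now return to (1.1). To turn Theorem 2.1 into a counterexample, the two spaces $\Gamma$ and $Y$ must be merged into one.

THEOREM 3.1. *There exist a compact polyhedron $W$, an interval structure on $W$ with compact path-connected intervals, and continuous piecewise linear functions $\varphi:W\times W\to R$ and $H:W\to R$ such that $\varphi(w,w)=0$, the pair $(\varphi,H)$ satisfies* (V1)–(V3), *and*

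$$\max_{w'\in W}\,[\varphi(w,w')-H(w)+H(w')]=1\qquad\text{for every }w\in W.$$

*Thus Corollary 3.2 of* [1] *is false.*

*Proof.* With $\Gamma,Y,f,h$ as in the proof of Theorem 2.1, put

$$W=\{(x,p)\in\Gamma\times Y:f(x,p)=0\}.$$

This is a compact polyhedron. Let $\pi:W\to\Gamma$ and $\kappa:W\to Y$ be the projections. We check that both have nonempty connected fibres.

The set $\{x:f(x,p)=0\}$ contains a vertex and is W-convex, so it is connected. For $x=x_{ij}(s)$, the set $\{p:f(x,p)=0\}$ contains the square $\{p_i=p_j=0\}$. Each of its points has $p_i=0$ and reaches this square, within the set, by lowering $p_j$ to $0$, since $g_{ij}$ does not involve $p_j$.

By Proposition 1.1(a), preimages of connected sets under $\pi$ and $\kappa$ are connected. Define $[w,w']=\pi^{-1}([\pi w,\pi w'])$. These sets are connected compact polyhedra, so they are path-connected. Put

$$H(w)=h(\pi w),\qquad\varphi(w,w')=f(\pi w,\kappa w')+H(w)-H(w').$$

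Then $\varphi(w,w)=0$, and (V1) holds. We have

$$\varphi(w,w')+H(w')=f(\pi w,\kappa w')+h(\pi w).$$

So each set in (V2) is the preimage under $\kappa$ of a set in Theorem 2.1(b), and is connected. The function $\varphi(w,w')-H(w)=f(\pi w,\kappa w')-H(w')$ is quasi-convex in $w$ by Theorem 2.1(a), which is (V3).

Finally, $\varphi(w,w')-H(w)+H(w')=f(\pi w,\kappa w')$. Since $\kappa$ is onto, its maximum over $w'$ is $1$ by Theorem 2.1(c). ∎

*Remark.* Theorems 2.1, 3.1 and 4.1 of [1] are not affected. Neither is the variant of the corollary mentioned there, in which (V2) is replaced by quasi-concavity of $\varphi(x,y)+h(y)$ in $y$.

The next theorem keeps (V2) and restricts $h$ instead. In its first case $h$ need not be continuous.

THEOREM 3.2. *Let $X$ be a compact interval space, and let $\varphi$ and $h$ satisfy* (V1)–(V3). *Suppose that one of the following holds:*

(a) *$h$ is quasi-concave;*

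(b) *$h$ is continuous and quasi-convex.*

*Then* (1.1) *has a solution $x^*\in X$.*

*Proof.* Put $F(x,y)=\varphi(x,y)+h(y)$ and $\psi(x,y)=F(x,y)-h(x)$. Both functions are lower semi-continuous in $x$ and upper semi-continuous in $y$. The function $\sup_y\psi(\cdot,y)$ attains its infimum on $X$, so it suffices to prove

$$\inf_{x\in X}\sup_{y\in X}\psi(x,y)\le0. \tag{3.1}$$

Replace each interval by its closure. By semi-continuity, this preserves the quasi-convexity of $\psi(\cdot,y)$ and whichever of (a), (b) holds. So we may assume that the intervals are compact.

In case (b), apply Theorem 2.2 to $\psi$ and $h$, with $Y=X$. Its condition (ii) follows from (V2). Since $\inf_x\psi(x,y)\le\psi(y,y)\le0$, we obtain (3.1).

In case (a), we pass to the hypograph $E=\{(x,s)\in X\times R:s\le h(x)\}$ and put $f((x,s),y)=F(x,y)-s$. For $w=(x,s)$ and $w'=(x',s')$ in $E$, let $[w,w']$ consist of all $(z,\sigma)\in E$ such that

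$$z\in[x,x'],\qquad\sigma\ge\min\{s,s'\},\qquad F(z,y)-\sigma\le\max\{f(w,y),f(w',y)\}\ \text{ for all }y.$$

This set contains $w$ and $w'$. It is closed in $X\times R$ by semi-continuity, and it is compact because $h$ is bounded above.

For each $z\in[x,x']$, the admissible values of $\sigma$ form an interval. This interval contains $h(z)$, because $h(z)\ge\min\{h(x),h(x')\}\ge\min\{s,s'\}$ and

$$\psi(z,y)\le\max\{\psi(x,y),\psi(x',y)\}\le\max\{f(w,y),f(w',y)\}.$$

By Proposition 1.1(a), $[w,w']$ is connected.

Thus $E$ is an interval space with compact intervals. Each $f(\cdot,y)$ is quasi-convex and lower semi-continuous, and each $f(w,\cdot)$ is upper semi-continuous. The function $(x,s)\mapsto s$ is continuous and quasi-concave. For points with a common value of $s$, condition (ii) of Theorem 2.2 is (V2) at the level $r+s$. That theorem gives

$$\inf_x\sup_y\psi(x,y)=\inf_{w\in E}\sup_yf(w,y)=\sup_y\inf_{w\in E}f(w,y)\le\sup_y\varphi(y,y)\le0.$$

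This is (3.1). ∎

*Remark.* Case (a) includes every upper semi-continuous concave $h$ on a compact convex set. This is the usual setting of a mixed variational inequality, whose convex term is $-h$.

## 4. APPLICATIONS TO COINCIDENCE POINT PROBLEMS

Theorem 2.2 also weakens the connectedness hypothesis of [1, Theorem 4.1], which is the case of constant $h$ below.

THEOREM 4.1. *Let $X$ be a compact interval space, and let $h:X\to R$ be continuous and either quasi-concave or quasi-convex. Let $Y$ be a topological space, $S:X\to Y$ continuous, and $G:X\to2^Y$ closed-valued, with $S^{-1}G(x)\ne\varnothing$ for every $x$. Suppose that:*

(i) *$\bigcap_{x\in A}S^{-1}G(x)$ is connected for every $A\in\mathscr F(X)$ on which $h$ is constant;*

(ii) *$\{x:S(z)\notin G(x)\}$ is closed and W-convex for every $z\in X$.*

*Then there is $x^*\in X$ with $S(x^*)\in G(x)$ for all $x\in X$. In particular, $S(x^*)\in G(x^*)$.*

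*Proof.* Put $f(x,z)=1$ if $S(z)\in G(x)$, and $f(x,z)=0$ otherwise. Replace the intervals by their closures, which preserves the hypotheses. Each set $\{z:f(x,z)>r\}$ is $X$, $S^{-1}G(x)$ or $\varnothing$, according as $r<0$, $0\le r<1$ or $r\ge1$. Since $X$ is connected, Theorem 2.2 applies and gives $\sup_z\inf_xf=\inf_x\sup_zf=1$. As $f$ takes only the values $0$ and $1$, some $x^*$ satisfies $f(x,x^*)=1$ for all $x$. ∎

*Remark.* Continuity of $h$ alone is not enough, even when $X$ is convex and $S$ is the identity. In Example 2.4, regard $G(x)=\{y\in Y:f(x,y)=1\}$ as a subset of the tetrahedron $X$. Then $G:X\to2^X$ has nonempty closed values and satisfies (i) and (ii) for the quadratic function $h$ of that example, but it has no fixed point.
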